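# An Elementary Proof of the Test Error Formulas for Linear Denoising Autoencoders with Bottleneck Layers and Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear denoising autoencoders are among the few unsupervised models whose test error is known in the overparameterized regime. Ham, Fleissner and Ghoshdastidar computed this error for two-layer networks with a bottleneck, with and without a skip connection. Their proof expands the pseudo-inverse of the noisy data and evaluates the resulting terms with random matrix estimates. In this work, we give a short proof that avoids this expansion and the Marchenko–Pastur law. A rotation turns all but a few training columns into pure noise, and the effect of these columns can be computed exactly. Without a skip connection, this gives the formula with an explicit finite-sample remainder and no condition on the singular values of the data. With a skip connection, it gives a sharper expansion, which corrects two coefficients. We recover the original remainder terms under explicit scaling conditions, and show that they can fail without these conditions.

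## 1 Introduction

Most of the theory of overparameterized learning concerns noisy labels. A denoising autoencoder (DAE) receives noisy *inputs*, so its learned weights involve the pseudo-inverse of a signal-plus-noise matrix. Sonthalia and Nadakuditi [13] computed the resulting test error for rank-one data, and Kausik, Srivastava and Sonthalia [11] treated data of any fixed rank. Ham, Fleissner and Ghoshdastidar [10] added a bottleneck and a skip connection. Their main results are the test error formulas in [10, Theorems 3.2 and 3.5]. These exhibit a bias–variance trade-off in the bottleneck width, and show that a skip connection damps the variance peak.

The proof in [10] starts from Wei's formula [16] for the pseudo-inverse of a low-rank perturbation. It imports from [11] the means and variances of several auxiliary matrices, which rest on the Marchenko–Pastur law, and then approximates expectations of long products. For the skip connection, a six-term expansion is multiplied by its own transpose. We know of no other proof of these formulas.

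We instead view each row of the pseudo-inverse as the *shortest solution of a linear system*. If the data have rank $r$, all but $r$ of the equations can be taken to be pure noise. Imposing them adds an isotropic vector to the solution, and its relative squared length is a ratio of two chi-square variables. The remaining $r$ equations are nearly orthogonal. Our contributions are the following.

1. In Section 2, we recover the critical points by the classical reduction to low-rank approximation, so that no lemma of [10] or [11] is needed.
2. In Section 3.1, we give the test error without a skip connection, with an explicit remainder. The proof uses only rotation invariance and two integrals for a single Gaussian vector.
3. In Section 3.2, we give the test error with a skip connection. A two-term identity replaces the six-term expansion.
4. In Section 4, we examine the scaling conditions that are left implicit in the remainder terms of [10].

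## 2 Setting

### 2.1 Training Setup

Let $Z,Y\in\mathbb R^{d\times n}$ hold $n$ inputs and their targets. The encoder $W_1\in\mathbb R^{k\times d}$ and decoder $W_2\in\mathbb R^{d\times k}$ are trained on
$$\mathcal L(W_2,W_1)=\|Y-W_2W_1Z\|_F^2+\lambda\|W_2W_1\|_F^2,\qquad\lambda>0.$$
This is the loss of [10] with the factor $1/n$ absorbed into $\lambda$. For a matrix $M$, let $P_I(M)$ be the sum of the terms of its singular value decomposition (SVD) with indices in $I$. Singular values are listed in decreasing order.

### 2.2 General Expressions for Critical Points

Put $\tilde Z=ZZ^\top+\lambda\mathbb I$ and $G=YZ^\top\tilde Z^{-1}ZY^\top$. Let $U_{G,I}$ hold the unit eigenvectors of $G$ with indices in $I$.

**Theorem 2.1** (Critical Points; [10, Theorem 2.1]). *Suppose that the nonzero eigenvalues of $G$ are simple and $k\le\operatorname{rank}G$. The products $W_2W_1$ at critical points of $\mathcal L$ are exactly*
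$$U_{G,I}U_{G,I}^\top YZ^\top\tilde Z^{-1},\qquad I\subseteq[\operatorname{rank}G],\quad |I|\le k,$$
*and $I=[k]$ gives the global minimum. If $Z$ has rank $n$ and the nonzero singular values of $Y$ are simple, this product tends to $P_I(Y)Z^\dagger$ as $\lambda\to0$.*

The proof is in Appendix D.

### 2.3 Specification to the Denoising Setup

The input is $Z=X+A$, where $X$ is clean data and $A$ is noise. The target is $Y=X$. A skip connection adds $Z$ to the output, which amounts to taking $Y=-A$. The ridgeless critical points of the two models are therefore
$$W=P_I(X)Z^\dagger\qquad\text{and}\qquad W^{\rm sc}=-P_I(A)Z^\dagger.$$

## 3 The Generalization Error of Linear DAEs

We use the data model of [10], with $N$ test samples and a deterministic index set $I$.

**Assumption 3.1** (Data Assumptions).

1. *Training data:* $X$ is deterministic of rank $r$, with nonzero singular values $\sigma_1,\dots,\sigma_r$ and left singular vectors $U=[u_1,\dots,u_r]$.
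2. *Test data:* $X_{\rm tst}=UL$ for a deterministic $L\in\mathbb R^{r\times N}$.
3. *Noise:* $A$ and $A_{\rm tst}$ are independent, with i.i.d. entries distributed as $\mathcal N(0,\eta_{\rm trn}^2/d)$ and $\mathcal N(0,\eta_{\rm tst}^2/d)$, respectively. Here $\eta_{\rm trn},\eta_{\rm tst}=\Theta(1)$.

Write $c=d/n$ and $\alpha_i=\sigma_i/\eta_{\rm trn}$. The test errors are
$$R=\frac1N\mathbb E\|X_{\rm tst}-W(X_{\rm tst}+A_{\rm tst})\|_F^2,\qquad R_{\rm sc}=\frac1N\mathbb E\|X_{\rm tst}-(W^{\rm sc}+\mathbb I)(X_{\rm tst}+A_{\rm tst})\|_F^2.$$

### 3.1 The Model with a Bottleneck Layer

**Theorem 3.2** (Test Error without Skip Connections). *Let $d\ge\max(n+2,4r)$ and $I\subseteq[r]$. Let $J$ be diagonal, with $J_{ii}=(1+\alpha_i^2)^{-2}$ for $i\in I$ and $J_{ii}=1$ otherwise. Then*
$$\left|R-\frac{\operatorname{Tr}(JLL^\top)}N-\frac{\eta_{\rm tst}^2}{d-n-1}\sum_{i\in I}\frac{\alpha_i^2}{1+\alpha_i^2}\right|\le\frac{|I|\,r}{d-n-1}\left(\frac{21\|L\|_2^2}N+\frac{2\eta_{\rm tst}^2}d\right).\tag{1}$$
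*In particular, if $c$ is bounded away from $1$ and $|I|\,r\,(\|L\|_2^2/N+1/d)\to0$, then*
$$R=\frac{\operatorname{Tr}(JLL^\top)}N+\frac{\eta_{\rm tst}^2\,c}{d(c-1)}\sum_{i\in I}\frac{\alpha_i^2}{1+\alpha_i^2}+o\!\left(\frac1d\right).\tag{2}$$

The proof is in Appendix E.1.

**Remark 3.3** (Comparison with [10]). Equation (2) is [10, Theorem 3.2]. The argument given there uses the lemmas of [11], in which $r$ is fixed and $c$ converges to a constant greater than $1$. In that regime our condition is $\|L\|_2^2=o(N)$. It holds whenever test samples have the same scale as training samples, because the normalization $\|X\|_2=\Theta(1)$ of [10] then gives $\|L\|_2^2/N=O(1/n)$. Section 4 shows that the condition cannot be dropped. The bound (1) also allows growing rank, arbitrary singular values, arbitrary $L$, and ratios $c$ tending to $1$ or to infinity.

### 3.2 Including a Skip Connection

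Let $s_1\ge\dots\ge s_n$ be the singular values of $A$. For nonempty $I\subseteq[n]$, define
$$\gamma=\frac{c-1}{|I|}\sum_{j\in I}\mathbb E\,s_j^{-2},\qquad\kappa=|I|\left(\|L\|_F^2+\frac Nd\right).$$

**Theorem 3.4** (Test Error with Skip Connections). *Let $d\to\infty$ with $r$ fixed, $\sigma_i=\Theta(1)$, and $c$ in a compact subset of $(1,\infty)$. Let $J^{\rm sc}$ be diagonal with*
$$J^{\rm sc}_{ii}=\frac{c+(c-1)\gamma\sigma_i^2}{c\,(1+\alpha_i^2)^2}.$$
*Then $\gamma=O(1)$ and, uniformly in $I$, $L$ and $N$,*
$$\begin{aligned}R_{\rm sc}={}&\eta_{\rm tst}^2\left(1-\frac{|I|}d\right)+\frac{|I|}{dN}\operatorname{Tr}(J^{\rm sc}LL^\top)+\frac{\eta_{\rm tst}^2|I|}{d^2}\frac c{c-1}\sum_{i=1}^r\frac{\sigma_i^2}{\eta_{\rm trn}^2+\sigma_i^2}\\&+\frac{\gamma\,\eta_{\rm tst}^2|I|}{dnc}\sum_{i=1}^r\frac{\eta_{\rm trn}^2\sigma_i^2}{\eta_{\rm trn}^2+\sigma_i^2}+O\!\left(\frac\kappa{d^{3/2}N}\right).\end{aligned}\tag{3}$$

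The proof is in Appendix E.2.

**Remark 3.5** (Comparison with [10]). The formula in [10, Theorem 3.5] is (3) with three changes. It has $1$ in place of $\gamma$ in $J^{\rm sc}$, it has $3$ in place of $\gamma$ in the fourth term, and its remainder is $O(1/(dN))$. Changing the two coefficients alters (3) by $O(\kappa/(dN))$. Thus Theorem 3.4 implies that formula as printed whenever $\kappa=O(1)$.

## 4 Explaining the Conditions on the Remainder Terms

The statements in [10] require $d\ge n+r$ and do not specify how the test data scale. The next two results show that further conditions are needed by the statements themselves. Both are proved in Appendix F.

**Proposition 4.1** (Without Skip Connections). *Let $r=1$ and $I=\{1\}$, and fix $\alpha_1,\eta_{\rm tst}>0$.*

1. *If $d=n+1$, then $R=\infty$.*
2. *If $d\ge n+2$ and $\|L\|_2^2/N=O(1/d)$, then (2) holds if and only if $(d-n)/\sqrt d\to\infty$.*
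3. *If $c=2$, $\alpha_1=3$ and $\|L\|_2^2=N$, then (2) fails.*

**Proposition 4.2** (With Skip Connections). *In the setting of Theorem 3.4, suppose that $\kappa$ is unbounded. Then the formula of [10, Theorem 3.5] fails for at least one of the parameter choices $(X,\eta_{\rm trn})$ and $(2X,2\eta_{\rm trn})$.*

The differing coefficients come from two steps in [10, Appendix E]. Each $\mathbb E s_j^{-2}$ is replaced there by $1/(c-1)$, although it depends on $j$ and on $\eta_{\rm trn}$. In addition, one term changes sign in the first step of the computation of $\mathbb E\|W^{\rm sc}\|_F^2$, which produces the factor $3$.

## 5 Discussion

**The Origin of the Peak.** Lemma C.2 shows that the pure-noise columns multiply the variance by exactly $(d-r-1)/(d-n-1)$. This factor depends on neither $I$ nor the singular values of $X$, which explains why a bottleneck does not remove the peak.

**The Role of Skip Connections.** In identity (9), the unconstrained denoiser $XZ^\dagger$ is seen only through singular vectors of the noise. Their squared overlap with the data subspace has mean $r/d$. This accounts for the extra factor $1/d$ in the third term of (3), the damping effect found in [10].

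**Future Work & Limitations.** Like [10], we assume Gaussian noise and $d>n$. We do not cover the more general rotationally invariant noise allowed in [11], or the auxiliary additive model of [10, Section 4]. A version of (3) that is uniform as $c\to1$ would be a natural next step.

## References

[1] D. Ahfock, W. J. Astle, S. Richardson. Statistical properties of sketching algorithms. arXiv:1706.03665.

[2] P. Baldi, K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* 2, 1989.

[3] G. Casella, J. T. Hwang. Limit expressions for the risk of James–Stein estimators. *Canadian Journal of Statistics* 10, 1982.

[4] H. Cui, L. Zdeborová. High-dimensional asymptotics of denoising autoencoders. *NeurIPS*, 2023.

[5] C. Eckart, G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.

[6] E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

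[7] A. J. George, N. Macris. Denoising score matching in diffusion models: the effect of rank constraints on generalization. arXiv:2610.20850.

[8] R. Ghane, D. Akhtiamov, B. Hassibi. Precise performance of linear denoisers in the proportional regime. arXiv:2603.18483.

[9] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[10] J. Ham, M. Fleissner, D. Ghoshdastidar. Impact of bottleneck layers and skip connections on the generalization of linear denoising autoencoders. arXiv:2505.24668.

[11] C. Kausik, K. Srivastava, R. Sonthalia. Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. arXiv:2305.17297.

[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[13] R. Sonthalia, R. R. Nadakuditi. Training data size induced double descent for denoising feedforward neural networks and the role of training noise. *TMLR*, 2023.

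[14] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.

[15] T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. *Annals of Probability* 38, 2010.

[16] Y. Wei. The weighted Moore–Penrose inverse of modified matrices. *Applied Mathematics and Computation* 122, 2001.

# Appendix

Appendix A gives the sources of our tools, and Appendix B fixes notation. Appendix C proves two Gaussian lemmas. Appendices D, E and F contain the proofs for Sections 2, 3 and 4.

## A Related Works

**Test Error of Denoisers.** The closest works are [10, 11, 13], from which we take the model and the bias–variance decomposition. Cui and Zdeborová [4] study nonlinear DAEs with tied weights on Gaussian mixtures. Ghane, Akhtiamov and Hassibi [8] treat linear denoisers for Gaussian data with $n>d$. George and Macris [7] treat random-feature denoisers with a rank constraint and a skip connection. These three works use different models and do not yield (2) or (3).

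**Origin of the Tools.** The individual tools are classical, and our contribution is to reduce the denoising problem to them. Appendix D is the usual argument for reduced-rank regression; compare [2]. Formula (4) underlies the negative second moment identity [15]. Lemma C.1 combines Stein's identity [14] with an inverse moment bound of the kind used by Casella and Hwang [3]. Lemma C.2 is the computation behind the law of Hotelling's $T^2$ [12]. Essentially the same computation gives the exact error of Gaussian sketching for least squares [1, 6].

## B Notations

We write $[m]=\{1,\dots,m\}$, $e_i$ for a standard basis vector, and $\operatorname{col}(M)$ for a column space. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms.

If $M$ has linearly independent columns $m_1,\dots,m_q$, then $(M^\dagger)^\top v=M(M^\top M)^{-1}v$ is the shortest solution of $M^\top w=v$. It is also the only solution in $\operatorname{col}(M)$. Consequently,
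$$(M^\dagger)^\top e_i=\frac{\Pi_im_i}{\|\Pi_im_i\|^2},\tag{4}$$
where $\Pi_i$ projects onto the orthogonal complement of the other columns. All Gaussian matrices to which we apply these facts have full column rank almost surely.

## C Background on Gaussian Vectors

**Lemma C.1** (Two Gaussian Integrals). *Let $x\sim\mathcal N(\mu,\mathbb I_m/d)$ with $3\le m\le d$.*

1. *For every integer $1\le p<m/2$, with equality when $\mu=0$,*
$$\mathbb E\|x\|^{-2p}\le\prod_{l=1}^p\frac d{(m-2l)(1+\|\mu\|^2)}.$$
2. *We have $\displaystyle\mathbb E\frac{\langle x-\mu,x\rangle}{\|x\|^2}=\frac{m-2}d\,\mathbb E\|x\|^{-2}$.*

*Proof.* Using $e^{-y}\le(1+2y/m)^{-m/2}$ and $m\le d$, we get for $t\ge0$
$$\mathbb Ee^{-t\|x\|^2}=\left(1+\frac{2t}d\right)^{-m/2}\exp\left(-\frac{t\|\mu\|^2}{1+2t/d}\right)\le\left(1+\frac{2t(1+\|\mu\|^2)}d\right)^{-m/2}.$$
Integrating against $t^{p-1}dt/(p-1)!$ proves the first claim. The second is Gaussian integration by parts, since $x/\|x\|^2$ has divergence $(m-2)/\|x\|^2$. To handle the singularity, use $x/(\|x\|^2+\varepsilon)$ and let $\varepsilon\to0$ by dominated convergence. $\square$

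**Lemma C.2** (Adding Pure-Noise Equations). *Let $Z_1\in\mathbb R^{m\times q}$ be fixed of rank $q$. Let $Z_2\in\mathbb R^{m\times\ell}$ have i.i.d. centered Gaussian entries, with $m\ge q+\ell+2$. For $v\ne0$, let $\bar w$ be the shortest solution of $Z_1^\top w=v$. Let $w$ be the shortest solution that also satisfies $Z_2^\top w=0$. Then*
$$w=\bar w+\|\bar w\|\sqrt F\,\theta,\qquad F\sim\chi^2_\ell\big/\chi^2_{m-q-\ell+1},$$
*where $\theta$ is uniform on the unit sphere of $\operatorname{col}(Z_1)^\perp$, and $\theta$ and the two chi-square variables are independent. In particular,*
$$\mathbb EF=\frac\ell{m-q-\ell-1},\qquad\mathbb E\|w\|^2=\frac{m-q-1}{m-q-\ell-1}\|\bar w\|^2.$$

*Proof.* For $\ell=0$, take $F=0$. Otherwise, rescale $Z_2$ to have unit variance, and let the columns of $Q$ be an orthonormal basis of $\operatorname{col}(Z_1)^\perp$. The solutions of the first system are the vectors $\bar w+Qf$, of squared length $\|\bar w\|^2+\|f\|^2$. The second system becomes
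$$H^\top f=-\|\bar w\|\,g,\qquad H=Q^\top Z_2,\quad g=Z_2^\top\bar w/\|\bar w\|.$$
Since $Q^\top\bar w=0$, the matrix $H$ and the vector $g$ are independent and standard Gaussian. The shortest solution is $f=-\|\bar w\|(H^\dagger)^\top g$.

Invariance of $H$ under left rotations makes the direction of $f$ uniform and independent of its length. Invariance under right rotations lets us replace $g$ by $\|g\|e_1$ without changing the law of $f$. Finally, $\|g\|^2\sim\chi^2_\ell$, and (4) gives $\|(H^\dagger)^\top e_1\|^{-2}\sim\chi^2_{m-q-\ell+1}$. The expectations follow from $\mathbb E[1/\chi^2_j]=1/(j-2)$. $\square$

## D Characterization of Critical Points

*Proof of Theorem 2.1.* Put $T=YZ^\top\tilde Z^{-1/2}$, so that $TT^\top=G$. Make the invertible substitution $K=W_1\tilde Z^{1/2}$ and set $H=W_2K$. Up to an additive constant, the loss is $\|T-H\|_F^2$. The critical point equations are
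$$W_2^\top(T-H)=0,\qquad(T-H)K^\top=0.$$
They imply that $H$ and $T-H$ have orthogonal column spaces and orthogonal row spaces. Their SVDs therefore combine into an SVD of $T$. Since the nonzero singular values of $T$ are simple, $H=P_I(T)=U_{G,I}U_{G,I}^\top T$ for some $I$ with $|I|\le k$. Conversely, $W_2=[\,U_{G,I}\ \ 0\,]$ and $K=W_2^\top T$ solve both equations.

By the Eckart–Young theorem [5], $P_{[k]}(T)$ is a closest matrix to $T$ of rank at most $k$, so $I=[k]$ gives the minimum. If $Z$ has rank $n$, then $\operatorname{rank}G=\operatorname{rank}Y$. Moreover, $Z^\top\tilde Z^{-1}\to Z^\dagger$ and $G\to YY^\top$ as $\lambda\to0$. The last claim follows from continuity of the eigenprojections at simple eigenvalues. $\square$

## E Proofs for Section 3

Neither $W$ nor $W^{\rm sc}$ changes if we divide $X$ and $A$ by $\eta_{\rm trn}$, or multiply both on the right by a fixed orthogonal matrix. We may therefore assume that
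$$X=[\alpha_1u_1,\dots,\alpha_ru_r,0,\dots,0]$$
and that $A$ has independent columns $a_i\sim\mathcal N(0,\mathbb I/d)$. Then $Z=[Z_1\ Z_2]$, where $Z_1$ has the $r$ columns $z_i=\alpha_iu_i+a_i$ and $Z_2$ is independent pure noise. Set
$$b_i=1+\alpha_i^2,\qquad\nu=d-n-1.$$
For $i\le r$, let $w_i^\top$ and $\bar w_i^\top$ be the $i$-th rows of $Z^\dagger$ and $Z_1^\dagger$, respectively.

### E.1 Proof of Theorem 3.2

We have $W=\sum_{i\in I}\alpha_iu_iw_i^\top$. Put $h_i=e_i-\alpha_iU^\top w_i\in\mathbb R^r$. Averaging over the test noise gives
$$R=\frac1N\sum_{i\notin I}(LL^\top)_{ii}+\frac1N\sum_{i\in I}\mathbb E\|L^\top h_i\|^2+\frac{\eta_{\rm tst}^2}d\sum_{i\in I}\mathbb E\|w_i\|^2.\tag{5}$$
We first show that $\bar w_i$ is close to $z_i/b_i$.

**Lemma E.1** (Signal Columns). *For $i\le r$,*
$$0\le\mathbb E\left\|\bar w_i-\frac{z_i}{b_i}\right\|^2=\mathbb E\|\bar w_i\|^2-\frac1{b_i}\le\frac{2r}{(d-2r)\,b_i}.$$

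*Proof.* The equality follows from $\langle\bar w_i,z_i\rangle=1$ and $\mathbb E\|z_i\|^2=b_i$.

For the upper bound, restrict the system $Z_1^\top w=e_i$ to vectors $w$ in $E=\{u_l:l\ne i\}^\perp$. This can only lengthen the shortest solution. The space $E$ has dimension $d-r+1$. Projected onto $E$, the columns $z_l$ with $l\ne i$ are pure noise, and $z_i$ becomes a Gaussian vector $x$ with mean $\alpha_iu_i$. Apply Lemma C.2 conditionally on $x$, with $q=1$ and $\ell=r-1$, and then Lemma C.1(1):
$$\mathbb E\|\bar w_i\|^2\le\frac{d-r-1}{d-2r}\,\mathbb E\|x\|^{-2}\le\frac d{(d-2r)\,b_i}.\qquad\square$$

**Variance Term.** Define $\rho_i=(\nu/d)\,\mathbb E\|w_i\|^2$. Lemma C.2, applied conditionally on $Z_1$, gives $\rho_i=\frac{d-r-1}d\mathbb E\|\bar w_i\|^2$. By Lemma E.1 and $d\ge4r$,
$$1-\frac{r+1}d\le b_i\rho_i\le1+\frac{r-1}{d-2r},\qquad\text{so}\qquad|b_i\rho_i-1|\le\frac{2r}d\le\frac12.\tag{6}$$
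The last term of (5) equals $(\eta_{\rm tst}^2/\nu)\sum_{i\in I}\alpha_i^2\rho_i$. It therefore differs from the variance term in (1) by at most $2|I|r\eta_{\rm tst}^2/(d\nu)$.

**Bias Term.** We claim that $\mathbb Eh_i=\rho_ie_i$. Since $\langle z_i,w_i\rangle=1$, the $i$-th coordinate of $h_i$ is $\langle a_i,w_i\rangle$. Condition on the other columns of $Z$. By (4), $w_i=x/\|x\|^2$, where $x=\Pi_iz_i$ is Gaussian in dimension $\nu+2$. Lemma C.1(2) now gives $\mathbb E\langle a_i,w_i\rangle=\rho_i$.

For $l\ne i$, multiply $Z$ on the left by the reflection $\mathbb I-2u_lu_l^\top$ and negate its $l$-th column. This preserves the law of $Z$ and negates $\langle u_l,w_i\rangle$. The $l$-th coordinate of $h_i$ thus has mean zero, which proves the claim. It follows that
$$\mathbb E\|L^\top h_i\|^2=\rho_i^2\,(LL^\top)_{ii}+\mathbb E\|L^\top(h_i-\mathbb Eh_i)\|^2.\tag{7}$$

By (6), $|\rho_i^2-b_i^{-2}|\le5r/d$. To bound the second term of (7), write
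$$\frac{e_i}{b_i}-h_i=\alpha_iU^\top(w_i-\bar w_i)+\alpha_iU^\top\left(\bar w_i-\frac{z_i}{b_i}\right)+\frac{\alpha_i}{b_i}U^\top a_i.$$
A uniform unit vector $\theta$ in a subspace of dimension $d-r$ satisfies $\mathbb E\|U^\top\theta\|^2\le r/(d-r)$. By Lemmas C.2 and E.1, the first summand has mean square at most
$$\alpha_i^2\,\mathbb E\|\bar w_i\|^2\cdot\frac{n-r}\nu\cdot\frac r{d-r}\le\frac{2r}\nu.$$
The second has mean square at most $4r/d$, by Lemma E.1. The third has mean square $\alpha_i^2r/(b_i^2d)\le r/(4d)$. Minkowski's inequality gives
$$\mathbb E\|h_i-\mathbb Eh_i\|^2\le\mathbb E\|h_i-e_i/b_i\|^2\le\left(\sqrt2+2+\tfrac12\right)^2\frac r\nu\le\frac{16r}\nu.$$
Hence (7) differs from $b_i^{-2}(LL^\top)_{ii}$ by at most $21r\|L\|_2^2/\nu$. Substituting into (5) proves (1).

Finally,
$$\frac1\nu-\frac c{d(c-1)}=\frac1{\nu(\nu+1)}.$$
Under the conditions for (2) we have $\nu=\Theta(d)$ and $|I|=o(d)$, so (2) follows from (1). $\square$

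### E.2 Proof of Theorem 3.4

Write $X=UDV^\top$ with $D=\operatorname{diag}(\alpha_i)$, and put $B=\mathbb I+D^2$. Let $M=V^\top Z^\dagger$ consist of the first $r$ rows of $Z^\dagger$, and let $\Pi=\mathbb I-ZZ^\dagger$.

For random matrices of fixed size, write $S\approx T$ if $\|S-T\|_F$ has $L^p$ norm $O(d^{-1/2})$ for every fixed $p$. By Hölder's inequality, this relation respects products of quantities with bounded moments. It also respects inverses that have bounded moments, because $S^{-1}-T^{-1}=S^{-1}(T-S)T^{-1}$. For example, if $m=\Theta(d)$, then $\chi^2_m/m\approx1$, and hence $m/\chi_m^2\approx1$ by Lemma C.1(1).

**Lemma E.2** (Three Matrices of Size $r\times r$).
$$MU\approx DB^{-1},\qquad MM^\top\approx\frac c{c-1}B^{-1},\qquad U^\top\Pi U\approx\frac{c-1}cB^{-1}.$$

*Proof.* We have $\|a_i\|^2\approx1$ and $U^\top a_i\approx0$, as well as $\langle a_i,a_l\rangle\approx0$ for $i\ne l$. Thus $S:=Z_1^\top Z_1\approx B$ and $U^\top Z_1\approx D$. By (4) and Lemma C.1(1), $\operatorname{Tr}S^{-1}=\sum_i\|\bar w_i\|^2$ has bounded moments. Hence $S^{-1}\approx B^{-1}$.

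Fix $v\ne0$ in $\mathbb R^r$. Apply Lemma C.2 conditionally on $Z_1$, with $w=M^\top v$ and $\bar w=Z_1S^{-1}v$. Here $1+F\approx c/(c-1)$. Also $U^\top\theta\approx0$, since $\theta$ is a uniform unit vector in dimension $d-r$. Therefore
$$U^\top M^\top v\approx U^\top\bar w\approx DB^{-1}v,\qquad\|M^\top v\|^2=(1+F)\,v^\top S^{-1}v\approx\frac c{c-1}v^\top B^{-1}v.$$

The component of $Uv$ in $\operatorname{col}(Z_1)^\perp$ has squared length
$$v^\top(\mathbb I-U^\top Z_1S^{-1}Z_1^\top U)v\approx v^\top B^{-1}v.$$
Given $Z_1$, the range of $\Pi$ is a uniformly random $(d-n)$-dimensional subspace of $\operatorname{col}(Z_1)^\perp$. The fraction of this squared length retained by $\Pi$ is thus distributed as
$$\frac{\chi^2_{d-n}}{\chi^2_{d-n}+\chi^2_{n-r}}\approx\frac{c-1}c.$$
Taking $v=e_i$ and $v=e_i+e_l$ gives all entries of the three matrices. $\square$

**A Two-Term Identity.** Averaging over the test noise gives
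$$R_{\rm sc}=\frac1N\mathbb E\|W^{\rm sc}UL\|_F^2+\frac{\eta_{\rm tst}^2}d\mathbb E\|\mathbb I+W^{\rm sc}\|_F^2.\tag{8}$$
Let $A=\sum_js_jp_jq_j^\top$ be the SVD of the normalized noise, so that $W^{\rm sc}=-\sum_{j\in I}p_jp_j^\top AZ^\dagger$. Set
$$x_j=U^\top p_j,\qquad y_j=V^\top q_j/s_j.$$
Since $A=Z-X$, we have $\mathbb I-AZ^\dagger=UDM+\Pi$. Since $\Pi Z=0$, we also have $\Pi p_j=\Pi Aq_j/s_j=-\Pi UDy_j$. Together these give
$$p_j^\top(\mathbb I-AZ^\dagger)=x_j^\top DM-y_j^\top DU^\top\Pi.\tag{9}$$
The two terms on the right are orthogonal, because $M\Pi=0$. We compute the norms in (8) row by row, in an orthonormal basis extending $(p_j)_{j\in I}$:
$$\begin{aligned}\|\mathbb I+W^{\rm sc}\|_F^2&=d-|I|+\sum_{j\in I}\left(x_j^\top DMM^\top Dx_j+y_j^\top DU^\top\Pi UDy_j\right),\\\|W^{\rm sc}UL\|_F^2&=\sum_{j\in I}\left\|\left(x_j^\top(\mathbb I-DMU)+y_j^\top DU^\top\Pi U\right)L\right\|^2.\end{aligned}\tag{10}$$

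**Taking Expectations.** By rotation invariance, we may take $p_j$, $q_j$ and $s_j$ independent, with $p_j$ and $q_j$ uniform on their spheres. Hence
$$\mathbb Ex_jx_j^\top=\frac{\mathbb I}d,\qquad\mathbb Ey_jy_j^\top=\frac{\mathbb Es_j^{-2}}n\,\mathbb I,\qquad\mathbb Ex_jy_j^\top=0.\tag{11}$$
We use one standard bound [9, Proposition 10.4]. The smallest singular value of a $d\times n$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, where $d\ge n+4$, satisfies
$$\mathbb P\left(s_n^{-1}\ge\frac{e\,d}{d-n+1}\,t\right)\le t^{-(d-n+1)}\qquad(t\ge1).$$
It gives $\mathbb Es_n^{-4}=O(1)$. Consequently $\gamma=O(1)$, and $\mathbb E(\|x_j\|^4+\|y_j\|^4)=O(d^{-2})$ uniformly in $j$.

Each summand in (10) is a quadratic form in $(x_j,y_j)\in\mathbb R^{2r}$. Replace its coefficient matrix by the deterministic one given by Lemma E.2. By Cauchy–Schwarz, this changes its expectation by $O(d^{-3/2})$ in the first line and by $O(\|L\|_2^2d^{-3/2})$ in the second. This step needs no independence between $(x_j,y_j)$ and the coefficients. Now (11) and $\mathbb I-D^2B^{-1}=B^{-1}$ yield
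$$\begin{aligned}\mathbb E\|\mathbb I+W^{\rm sc}\|_F^2&=d-|I|+|I|\left(\frac c{d(c-1)}+\frac\gamma{nc}\right)\operatorname{Tr}(D^2B^{-1})+O\!\left(\frac{|I|}{d^{3/2}}\right),\\\mathbb E\|W^{\rm sc}UL\|_F^2&=\frac{|I|}d\operatorname{Tr}\left[\left(\mathbb I+\frac{c-1}c\gamma D^2\right)B^{-2}LL^\top\right]+O\!\left(\frac{|I|\,\|L\|_2^2}{d^{3/2}}\right).\end{aligned}$$
Here $\gamma$ is computed from the normalized noise. Undoing the normalization turns $\gamma\alpha_i^2$ into $\gamma\sigma_i^2$, and substituting into (8) proves (3). $\square$

## F Proofs for Section 4

*Proof of Proposition 4.1.*

1. By (4), conditionally on the other columns, $\|w_1\|^2=x^{-2}$ for a nondegenerate scalar Gaussian $x$. This has infinite mean, so $R=\infty$ by (5).

2. By (1), the difference between $R$ and the explicit terms of (2) is
$$\frac{\eta_{\rm tst}^2\alpha_1^2}{b_1\,\nu(\nu+1)}+O\!\left(\frac1{d\nu}\right).$$
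This is $o(1/d)$ if $\nu/\sqrt d\to\infty$. Along any subsequence with $\nu=O(\sqrt d)$, the first term dominates and is at least a positive constant times $1/d$.

3. By (6), the variance term of (5) agrees with that of (2) up to $O(d^{-2})$. By (7), the bias is $\rho_1^2+\operatorname{Var}h_1$, and (6) gives $\rho_1^2\ge(1-4/d)/100$. Condition on $z_1$ and apply Lemma C.2, in which now $\mathbb EF=1$. The law of total variance gives
$$\operatorname{Var}h_1\ge\frac9{d-1}\,\mathbb E\left[\frac1{\|z_1\|^2}\left(1-\frac{\langle u_1,z_1\rangle^2}{\|z_1\|^2}\right)\right].$$
The integrand is nonnegative and tends to $1/100$ in probability. By Fatou's lemma, the bias exceeds the value $1/100$ in (2) by at least $(1/20-o(1))/d$. $\square$

*Proof of Proposition 4.2.* Doubling $X$ and $A$ leaves $W^{\rm sc}$, and hence $R_{\rm sc}$, unchanged. In the formula of [10] described in Remark 3.5, it leaves the first and third terms unchanged. It increases each $J^{\rm sc}_{ii}$ by $3(c-1)\sigma_i^2/(c\,b_i^2)=\Theta(1)$, and it multiplies the fourth term by $4$. The total increase is
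$$\Theta\!\left(\frac{|I|\,\|L\|_F^2}{dN}+\frac{|I|}{d^2}\right)=\Theta\!\left(\frac\kappa{dN}\right).$$
If the formula held for both parameter choices, this would be $O(1/(dN))$, so $\kappa$ would be bounded. $\square$
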